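\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\netsor}{\textsc{Netsor}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\ba}{\bm{a}}
\newcommand{\Win}{W^{\mathrm{in}}}
\newcommand{\Wout}{W^{\mathrm{out}}}
\newcommand{\dist}{\operatorname{dist}}

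\title{Infinite-Width Limit of an Infinitely Looped Transformer:\\ Every Hyperbolic Attractor Occurs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A wide random recurrent network is expected to be ordered or chaotic according to its hyperparameters alone. We prove that this fails for looped (weight-tied) Transformers with finitely many heads and the standard $1/\sqrt n$-scaling, where $n$ is the width. We work in the regime where the block is stable once its attention weights are prescribed. The dynamics over infinitely many loops is then governed by one functional of the past attention weights, and we show that this functional converges, together with its derivatives, to a Gaussian field. The equilibria and the outlying eigenvalues of their Jacobians consequently have random limits. With $H$ heads and $s$ tokens, every hyperbolic attractor of a map in dimension at most $H(s-1)$ occurs and attracts the forward pass with probability bounded away from zero. So does global convergence to a point, at the same hyperparameters. For odd activations, a single typical network shows each of these behaviors on a positive fraction of its inputs, and each can be produced by perturbing a typical input by a relative amount $O(n^{-1/2})$. Under the $1/n$-scaling, only convergence to a point remains.
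\end{abstract}

\section{Introduction}

Infinite-width limits are useful because they usually remove the dependence of a network on its random seed. The best-known consequence is the transition between order and chaos \cite{SCS88,Poole16,Schoenholz17}. Below a critical weight variance, a wide recurrent network settles to an equilibrium, and above it the network is chaotic. This picture guides the initialization of deep networks, and it has been carried over to Transformers \cite{Cowsik24}.

Attention does not lose its dependence on the seed. Sakai, Karakida, and Imaizumi \cite{SKI25} proved that, with finitely many heads and the $1/\sqrt n$-scaling, the scores of one attention layer stay random as $n\to\infty$. They raised the question of what this implies for signal propagation in deep architectures. The question is especially relevant for looped Transformers \cite{Dehghani19,Bai19,Geiping25}, which apply the same block again and again, so that the same randomness acts at every depth. One wants to know whether such an iteration converges, and to what. Existing limit theorems cover two settings. (i) \textit{Finitely many loops}: Zhu and Li \cite{ZhuLi27} extend the result of \cite{SKI25} to any fixed number of layers or loops, which does not determine the long-time behavior. (ii) \textit{Contractive networks without attention}: the number of loops may be infinite, and there is a unique equilibrium with a deterministic limiting kernel \cite{Gao23,FengKolter23}. The second argument does not extend to attention, because the scores amplify a perturbation of the state by a factor of order $\sqrt n$.

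This paper treats infinitely many loops with standard attention. We assume only that the block is stable when its attention weights are prescribed from outside, so that any failure of convergence is caused by the scores. Our contributions are the following.
\begin{itemize}
\item \textit{A limit theorem for infinitely many loops}: The forward pass and the global attractor are described exactly by a recursion for the attention weights. The right-hand side of this recursion converges to a Gaussian field in a $C^1$ norm, uniformly over all histories (Theorem~\ref{thm:limit}). This gives the limiting distribution of the equilibria and their outlying eigenvalues (Corollary~\ref{cor:equilibria}).
\item \textit{No zero--one law for order and chaos}: At fixed hyperparameters, global convergence, coexisting stable equilibria, cycles of every period, and chaotic attractors all have nonvanishing probability. In fact, every hyperbolic attractor in dimension at most $H(s-1)$ does (Theorem~\ref{thm:attractors}). In one case we compute the probability that no stable equilibrium exists. It can be arbitrarily close to $1/4$.
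\item \textit{All behaviors in one network}: For odd activations, these behaviors coexist across the inputs of a single typical network. Each occurs within bounded Euclidean distance of a typical input, whose norm is of order $\sqrt n$ (Corollary~\ref{cor:typical}).
\end{itemize}

\subsection{Related Works}

Attention has a Gaussian limit under the $1/n$-scaling \cite{Yang19} or with infinitely many heads \cite{Hron20}. The closest works to ours are \cite{SKI25} and \cite{ZhuLi27}, which keep the $1/\sqrt n$-scaling and finitely many heads. The latter allows matrices to be reused, and it already regards the limiting variables as functions of a deterministic score history. We use the same point of view. What we add is convergence in a function space over infinite histories, a support theorem for the limit, and their dynamical consequences. Large-depth limits with fresh random weights in each layer are studied in \cite{Koubbi26,Agazzi26}; there the limit is driven by noise that is independent across layers.

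Fixed points of looped Transformers are analyzed in \cite{Labovich26,Blayney26}. Experiments show orbits in the latent space of a trained model \cite{Geiping25}, and initializations that do not settle within the iteration budget \cite{Buehlmaier26}. Our results concern initialization. They show that nonconvergence need not disappear with width.

Several ideas come from other areas. A stable recurrent network driven by an external signal has fading memory \cite{BoydChua85,Jaeger01}, and with a suitably \emph{chosen} readout it can reproduce structurally stable systems \cite{HHD20}. Here the untrained query and key matrices play the role of the readout. Tao \cite{Tao13} showed that a random rank-one perturbation of size $\sqrt n$ of an i.i.d.\ matrix has outliers at the zeros of a Gaussian series; Corollary~\ref{cor:equilibria} finds this mechanism at the equilibria of a nonlinear system. We also use Gaussian conditioning \cite{Bolthausen14} and the functional-analytic proof of the shadowing lemma \cite{Palmer00}.

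\section{Preliminary}

\subsection{Notation and Setup of Looped Transformers}\label{sec:setup}

For $v,w\in\R^n$, write $\langle v,w\rangle=v^\top w/n$ and $|v|=\langle v,v\rangle^{1/2}$. A state is a tuple $X=(x^1,\dots,x^s)$ of vectors in $\R^n$, and $|X|=\max_i|x^i|$. On spaces whose dimension does not depend on $n$, $|\cdot|$ is the maximum norm or the induced operator norm. The numbers $s\ge2$ and $H\ge1$ are fixed. The letter $K$ denotes a constant that may change from line to line and does not depend on the width or the number of loops.

\paragraph{Attention weights}
Token $i$ attends to the set $I_i$, where $I_i=[s]$ for all $i$ (full attention) or $I_i=[i]$ for all $i$ (causal attention). Subtracting the diagonal score from a row does not change the softmax. We therefore use the scores
\[
p^{(h)}_{ij}(X)=\frac{\beta}{\sqrt n}(W^{Q,h}x^i)^\top W^{K,h}(x^j-x^i)
\qquad(h\in[H],\ i\in[s],\ j\in I_i\setminus\{i\}).
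\]
They form a vector $p(X)\in\R^d$, where $d=H\sum_i(|I_i|-1)$. The off-diagonal attention weights are
\[
\sigma(p)^{(h)}_{ij}=\frac{\exp(p^{(h)}_{ij})}{1+\sum_{l\in I_i\setminus\{i\}}\exp(p^{(h)}_{il})}.
\]
The map $\sigma$ is a $1/2$-Lipschitz diffeomorphism from $\R^d$ onto the interior of a product $\cA\subset[0,1]^d$ of closed simplices. Each $a\in\cA$ determines stochastic matrices $A^{(h)}(a)$, $h\in[H]$, by filling in the diagonal.

\paragraph{Looped block}
Let $U=(u^1,\dots,u^s)$ be the input. For $a\in\cA$, define the \emph{frozen block} $F_a$ by
\begin{equation}\label{eq:block}
\begin{gathered}
y^i=(1-\rho)u^i+\rho x^i+\frac{\gamma}{\sqrt H}\sum_{h=1}^H\sum_{j=1}^sA^{(h)}_{ij}(a)W^{O,h}W^{V,h}x^j,\\
z^i=\phi(\Win y^i),\qquad F_a(X)^i=y^i+g\Wout z^i.
\end{gathered}
\end{equation}
Here $\rho\in[0,1)$, $\beta,\gamma>0$, and $g\ge0$. The activation $\phi\in C^3(\R)$ acts coordinatewise, and $\phi',\phi'',\phi'''$ are bounded. Examples are $\tanh$, GELU, and SiLU. The looped Transformer is the map
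\[
F(X)=F_{\sigma(p(X))}(X),
\]
and its \emph{forward pass} is $X_0=U$, $X_{t+1}=F(X_t)$. The first loop is an ordinary residual Transformer block. Later loops mix the input back into the residual stream.

\paragraph{Weight initialization}
All matrices are $n\times n$, independent, and have i.i.d.\ $N(0,1/n)$ entries. Independently of them, the vectors $(u^1_\alpha,\dots,u^s_\alpha)$, $\alpha\in[n]$, are i.i.d.\ $N(0,\Sigma)$, where $\Sigma$ is positive definite.

\subsection{Long-Time Behavior of an Iterated Map}

\begin{definition}[Attractors]\label{def:attractor}
Let $f:\R^\nu\to\R^\nu$ be a $C^1$ map.
\begin{enumerate}
\item[(i)] A nonempty compact set $\Lambda$ with $f(\Lambda)=\Lambda$ is an \emph{attractor} if $\dist(f^t(x),\Lambda)\to0$ uniformly for $x$ in a neighborhood of $\Lambda$. It is \emph{global} if this holds uniformly on every bounded set.
\item[(ii)] The \emph{orbit space} $\widehat\Lambda$ consists of the sequences $(\xi_t)_{t\in\Z}$ in $\Lambda$ with $\xi_{t+1}=f(\xi_t)$, and carries the product topology. Two attractors are \emph{equivalent} if there is a homeomorphism between their orbit spaces that commutes with the shift.
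\item[(iii)] An attractor is \emph{hyperbolic} if the operators $(L_\xi v)_t=v_t-Df(\xi_{t-1})v_{t-1}$, $\xi\in\widehat\Lambda$, are invertible on $\ell^\infty(\Z,\R^\nu)$ with uniformly bounded inverses.
\end{enumerate}
\end{definition}

Equivalent attractors have the same number of cycles of each period and the same topological entropy. The usual splitting into uniformly contracting and expanding directions implies (iii). Examples are finite unions of linearly stable cycles with arbitrary periods ($\nu=1$), the unit circle under $\zeta\mapsto(\zeta/|\zeta|)^q$ with an integer $q\ge2$, which has entropy $\log q$ ($\nu=2$), and Smale's solenoid ($\nu=3$).

\section{Main Theorem}

\subsection{Limiting Distribution}

Add an isolated point $*$ to $\cA$, and let $F_*$ be the constant map with value $U$. A \emph{history} is a sequence $\ba=(a_1,a_2,\dots)$ in $\cA\cup\{*\}$. The entry $a_k$ is the attention used $k$ loops ago, and $*$ marks the start of the computation. The histories form a compact space. Put
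\[
\sX_m(\ba)=(x^1_m(\ba),\dots,x^s_m(\ba))=F_{a_1}\circ\dots\circ F_{a_m}(U),\qquad \sX_0=U.
\]
For a fixed history, these vectors do not involve the query and key matrices. They are generated by a \netsor\ program, that is, by finitely many matrix multiplications and coordinatewise maps. The Tensor Programs framework assigns a random variable $Z^v$ to each vector $v$ of such a program by three rules.
\begin{enumerate}
\item[(i)] $(Z^{u^1},\dots,Z^{u^s})\sim N(0,\Sigma)$.
\item[(ii)] For each matrix $W$, the variables $Z^{Wv}$ are jointly centered Gaussian with $\E[Z^{Wv}Z^{Wv'}]=\E[Z^vZ^{v'}]$. These families are independent across matrices and independent of the variables in (i).
\item[(iii)] A coordinatewise map acts on the variables $Z^v$ as it acts on coordinates.
\end{enumerate}
The rules are consistent, so the variables for all $m$ and $\ba$ can be placed on one probability space.

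\begin{definition}[Limiting Score Field]\label{def:field}
Let $Z^i(\ba)$ be the $L^2$ limit of $Z^{x^i_m(\ba)}$ as $m\to\infty$. The \emph{limiting score field} $G$ is the centered $\R^d$-valued Gaussian field on histories with
\[
\E\big[G^{(h)}_{ij}(\ba)G^{(h')}_{i'j'}(\ba')\big]
=\beta^2\delta_{hh'}\,\E\big[Z^i(\ba)Z^{i'}(\ba')\big]\,
\E\big[(Z^j-Z^i)(\ba)\,(Z^{j'}-Z^{i'})(\ba')\big].
\]
\end{definition}

The existence of $Z^i(\ba)$ is part of Theorem~\ref{thm:limit}. The value $G(*,*,\dots)$ is the Gaussian score vector of \cite{SKI25}, with the diagonal subtracted.

For $\vartheta\in(0,1)$ and a separable Banach space $V$, let $\cB(V)$ be the completion of the space of $V$-valued $C^1$ functions of finitely many entries of a history, under the norm
\[
\|\Psi\|=\sup_{\ba}|\Psi(\ba)|+\sum_{k\ge1}\vartheta^{-k}\sup_{\ba}|\partial_k\Psi(\ba)|.
\]
Here $\partial_k$ is the derivative in $a_k$, taken to be zero at $a_k=*$. This is a separable Banach space of continuous functions with continuous partial derivatives. We write $\cB=\cB(\R^d)$.

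\subsection{Statement}

We use the following result on finite programs. A function is pseudo-Lipschitz if its local Lipschitz constant grows at most polynomially.

\begin{fact}[\netsor\ Master Theorem {\cite[Theorem 5.4]{Yang19}}]\label{fact:master}
In a fixed \netsor\ program with pseudo-Lipschitz coordinatewise maps, initialized as in Section~\ref{sec:setup}, any two vectors satisfy $\langle v,w\rangle\to\E[Z^vZ^w]$ almost surely as $n\to\infty$.
\end{fact}

Our assumption is that the frozen blocks forget their initial state. It places no restriction on $\beta$.

\begin{assumption}\label{as:stable}
There are $K<\infty$ and $\theta\in(\rho,1)$ such that, with probability tending to one, $F_{a_1}\circ\dots\circ F_{a_m}$ is $K\theta^m$-Lipschitz for all $m$ and all $a_1,\dots,a_m\in\cA$. We fix $\vartheta\in(\theta,1)$.
\end{assumption}

\begin{proposition}\label{prop:stable}
Assumption~\ref{as:stable} holds if $(\rho+4\gamma\sqrt H)(1+4g\|\phi'\|_\infty)<1$. It also holds if $\rho+\gamma<1$ and $g$ is small enough. For $g=0$, it is equivalent to $\rho+\gamma<1$.
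\end{proposition}

\begin{theorem}[Limit for Infinitely Many Loops]\label{thm:limit}
Suppose Assumption~\ref{as:stable} holds. There are events $E_n$ with $\Prob(E_n)\to1$ on which $\sX_m$ converges uniformly to a map $\sX$. Set $G_n=p\circ\sX$ on $E_n$ and $G_n=0$ otherwise.
\begin{enumerate}
\item[(i)] On $E_n$, write $a_t=\sigma(p(X_t))$ along any orbit of $F$. The forward pass satisfies $X_t=\sX(a_{t-1},\dots,a_0,*,\dots)$. The map $F$ has a global attractor, and $(X_t)\mapsto(a_t)$ is a homeomorphism from its orbit space onto the set of solutions in $\cA^\Z$ of
\begin{equation}\label{eq:recursion}
a_t=\sigma\big(G_n(a_{t-1},a_{t-2},\dots)\big).
\end{equation}
\item[(ii)] The field $G$ is well defined and has a version in $\cB$, and $G_n\stackrel{d}{\longrightarrow}G$ in $\cB$.
\item[(iii)] If $\phi$ is odd, then $\E[\chi(G_n)\mid\text{weights}]\to\E\chi(G)$ in probability for every bounded continuous $\chi:\cB\to\R$.
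\end{enumerate}
\end{theorem}

Thus the infinite-width limit of a looped Transformer is a random dynamical system, drawn once and then iterated. The next theorem describes which systems can be drawn.

\begin{theorem}[Every Hyperbolic Attractor Occurs]\label{thm:attractors}
Suppose Assumption~\ref{as:stable} holds. Each of the following events has probability bounded away from zero for all large $n$.
\begin{enumerate}
\item[(i)] The global attractor of $F$ is a single point.
\item[(ii)] The map $F$ has an attractor $\Lambda_n$ equivalent to $\Lambda$, and the forward pass satisfies $\dist(X_t,\Lambda_n)\to0$ as $t\to\infty$. Here $\Lambda$ is any prescribed hyperbolic attractor of a $C^1$ map on $\R^\nu$ with $\nu\le H(s-1)$, and we assume that $g>0$ and that $\phi$ is not a polynomial.
\end{enumerate}
\end{theorem}

Take $\Lambda$ to be a cycle of period two. Then the probability that the forward pass converges stays away from both $0$ and $1$, however small the positive constants $\beta,\gamma,g$ are. If $H(s-1)\ge2$, attractors of arbitrarily large entropy also occur. The following corollary shows that these behaviors do not require exceptional weights.

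\begin{corollary}[A Typical Network]\label{cor:typical}
Fix one of the events in Theorem~\ref{thm:attractors}, and suppose in addition that $\phi$ is odd. There is $c>0$, and for each $\delta>0$ there is $r<\infty$, such that the weights have the following properties with probability tending to one.
\begin{enumerate}
\item[(i)] The event holds for a set of inputs of probability at least $c$.
\item[(ii)] With probability at least $1-\delta$ over the input $U$, the event holds for some input $U'$ with $|U'-U|\le r/\sqrt n$.
\end{enumerate}
\end{corollary}

We next describe the equilibria. For $\Psi\in\cB$ and $p\in\R^d$, let $\ba(p)=(\sigma(p),\sigma(p),\dots)$ and define
\[
\overline\Psi(p)=\Psi(\ba(p)),\qquad
\mathcal D_{\Psi,p}(\zeta)=\det\Big(I-\sum_{k\ge1}\zeta^{-k}\,\partial_k\Psi(\ba(p))\,D\sigma(p)\Big)\quad(\zeta\in\mathbb C,\ |\zeta|>\vartheta).
\]

\begin{corollary}[Equilibria and Their Spectra]\label{cor:equilibria}
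Suppose Assumption~\ref{as:stable} holds. Almost surely, the equation $p=\overline G(p)$ has a finite odd number $N$ of solutions $p_1,\dots,p_N$. The networks and $G$ can be coupled so that the following holds almost surely. For all large $n$, the map $F$ has exactly $N$ fixed points. Their score vectors converge to $p_1,\dots,p_N$. The eigenvalues of $DF$ at the $l$-th fixed point converge, with multiplicities and locally in $\{|\zeta|>\vartheta\}$, to the zeros of $\mathcal D_{G,p_l}$, and no eigenvalue escapes to infinity.
\end{corollary}

\begin{example}[A Looped Attention Layer]\label{ex:attention}
Let $H=1$, $\rho=g=0$, $\Sigma=I$, and $\gamma<1$. Put $W=W^{O,1}W^{V,1}$ and $\Pi_k=A^{(1)}(a_1)\cdots A^{(1)}(a_k)$, with $\Pi_0=I$. The variables $Z^{W^ku^j}$ are orthonormal, and for a history without $*$ we have $Z^i(\ba)=\sum_{k,j}\gamma^k(\Pi_k)_{ij}Z^{W^ku^j}$. Hence $G_{ij}$ can be realized as $P_{ij}-P_{ii}$, where
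\[
P(\ba)=\beta\sum_{k,l\ge0}\gamma^{k+l}\,\Pi_k\,\Xi_{kl}\,\Pi_l^\top
\]
and the $\Xi_{kl}$ are independent $s\times s$ matrices with i.i.d.\ standard Gaussian entries.
\end{example}

\section{Proof Sketch of Theorems~\ref{thm:limit} and~\ref{thm:attractors}}

The actual states depend on the query and key matrices through all earlier loops, and a direct error estimate loses a factor $\sqrt n$ in each loop. We instead control the scores simultaneously for all prescribed histories. For each such history the state is independent of the query and key matrices, so the scores are of order one.

The main estimate is that $p\circ\sX_{m+1}-p\circ\sX_m$ and its first two derivatives have $L^q$ norm at most $\theta^m$ times a polynomial in $m$ and $q$. Derivatives require care, since coordinatewise multiplication is not bounded in the norm $|\cdot|$ uniformly in $n$. Gaussian conditioning shows that, for the vectors that occur, it costs only a polynomial factor in $m$. Chaining with $q$ proportional to $m$ then gives convergence in $\cB$ (Appendix~\ref{app:limit}).

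For Theorem~\ref{thm:attractors}, we show that the support of $G$ contains every $C^1$ rule that computes the scores of the last token from its previous attention weights (Appendix~\ref{app:support}). The obstacle is that the residual path mixes all earlier loops into the state. We remove this mixing by inverting it inside a closed algebra of functions of the history. With positive probability, Eq.~\eqref{eq:recursion} is therefore a $C^1$-small perturbation of a prescribed map, and shadowing transfers the attractor to the network (Appendix~\ref{app:attractors}).

\section{An Exact Computation and Discussion}

\subsection{Probability of Having No Stable Equilibrium}

Theorem~\ref{thm:attractors} does not give the size of the probabilities. They can be computed in the following case. Call a fixed point stable if its Jacobian has spectral radius less than one.

\begin{proposition}\label{prop:exact}
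In Example~\ref{ex:attention}, take $s=2$ and causal attention. Let $N_n^{\mathrm{st}}$ be the number of stable fixed points of $F$. For $j\in\{0,2\}$,
\[
\lim_{\beta\to\infty}\limsup_{n\to\infty}\left|\Prob(N_n^{\mathrm{st}}=j)-\frac{\arccos\big((1-\gamma^2)^{3/2}\big)}{2\pi}\right|=0.
\]
\end{proposition}

For $\gamma=0.8$ and sharp attention, about $21.5\%$ of wide networks have no stable equilibrium, and the same fraction have two.

\subsection{Scalings of the Dot-Product Score}

The proof of Theorem~\ref{thm:attractors}(i) shows that, on $E_n$, the global attractor is a point whenever $\|G_n\|<1$. Replacing $1/\sqrt n$ by $1/n$ in the scores replaces $G_n$ by $G_n/\sqrt n$, which tends to zero in probability. Under that scaling, the network therefore converges globally to a unique equilibrium with probability tending to one.

Under the $1/\sqrt n$-scaling, the field $G$ is proportional to $\beta$. Fernique's theorem bounds the limiting probability that global convergence fails by $\Prob(\|G\|\ge1)\le K\exp(-1/(K\beta^2))$. A small score scale thus makes failure rare, but by Theorem~\ref{thm:attractors} no fixed positive scale eliminates it.

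\section{Conclusion}

We derived the infinite-width limit of a looped Transformer over infinitely many loops. The randomness of the scores found in \cite{SKI25} decides the qualitative behavior of the network. In a regime where the $1/n$-scaled model is ordered, the standard model has a random number of equilibria and realizes every hyperbolic attractor in dimension at most $H(s-1)$.

The analysis has limitations. It concerns random weights and a fixed sequence length, and the block has no normalization layer. With a feedforward branch, the conditions in Proposition~\ref{prop:stable} are only sufficient. The probability of a complicated attractor may be very small, and we do not estimate it.

\appendix

\section{Mathematical Tools}

\subsection{Basics}

\begin{fact}[\cite{Bogachev98}]\label{fact:gaussian}
Let $G$ be a centered Gaussian element of a separable Banach space of functions in which evaluations are continuous. The support of its law is the closure of the reproducing kernel Hilbert space (RKHS) of its covariance. Translation by an element of the RKHS preserves the null sets of the law.
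\end{fact}

\begin{fact}[{\cite[Theorem 4.1]{Pinkus99}}]\label{fact:ridge}
If $\phi\in C^1(\R)$ is not a polynomial, the functions $x\mapsto\phi(w^\top x+b)$ span a dense subspace of $C^1(\R^k)$, for $C^1$ convergence on compact sets.
\end{fact}

\begin{fact}[\cite{Schultz05}]\label{fact:strong}
The operator norm of a fixed noncommutative polynomial in independent $n\times n$ matrices with i.i.d.\ $N(0,1/n)$ entries converges almost surely to the norm of the same polynomial in free standard circular elements. In particular, the norm of one such matrix converges to $2$.
\end{fact}

\begin{lemma}\label{lem:products}
Let $W$ be an $n\times n$ matrix with i.i.d.\ $N(0,1/n)$ entries. Suppose each $v_k$, $k\in[M]$, is a measurable function of $Wv_1,\dots,Wv_{k-1}$ and of variables independent of $W$. On an extension of the probability space there is a variable $R\ge1$, with $\|R\|_{L^q}\le K(qM)^{3/2}$ for all $q\ge2$, such that the coordinatewise products satisfy
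\[
|Wv_{k_1}\odot\dots\odot Wv_{k_r}|\le R\,|v_{k_1}|\cdots|v_{k_r}|\qquad(r\in\{2,3\},\ k_1,\dots,k_r\in[M]).
\]
\end{lemma}
\begin{proof}
Apply the Gram--Schmidt procedure to $v_1,\dots,v_M$ with respect to $\langle\cdot,\cdot\rangle$. If step $k$ produces a unit vector $b_k$, put $\xi^k=Wb_k$. Otherwise let $\xi^k$ be an independent $N(0,I_n)$ vector. Given the first $k-1$ steps, the restriction of $W$ to the orthogonal complement of $v_1,\dots,v_{k-1}$ has its original Gaussian law. Hence $\xi^1,\dots,\xi^M$ are i.i.d.\ $N(0,I_n)$.

Put $\eta_\alpha=(\sum_k(\xi^k_\alpha)^2)^{1/2}$. By the Cauchy--Schwarz inequality, $|(Wv_k)_\alpha|\le|v_k|\eta_\alpha$. We can therefore take $R=1+|\eta^{\odot2}|+|\eta^{\odot3}|$. The moment bound follows from Minkowski's inequality and $\|\eta_\alpha\|_{L^{3q}}\le K\sqrt{qM}$.
\end{proof}

\subsection{Shadowing}

A sequence $(\xi_t)$ is an $\epsilon$-pseudo-orbit of $f$ if $|\xi_t-f(\xi_{t-1})|\le\epsilon$ at every step. Let $B_r$ be the closed $r$-neighborhood of $\Lambda$.

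\begin{lemma}\label{lem:shadow}
Let $\Lambda$ be a hyperbolic attractor of $f$. There is $K_1\ge1$ such that the following holds for every small enough $r>0$ and every $\epsilon>0$ small enough in terms of $r$.
\begin{enumerate}
\item[(i)] Every two-sided orbit in $B_{2r}$ lies in $\Lambda$.
\item[(ii)] Every forward $2\epsilon$-pseudo-orbit that starts in $B_{K_1\epsilon}$ stays in $B_r$.
\item[(iii)] Let $\xi\in B_r^\Z$ be an $\epsilon$-pseudo-orbit. Let $\mathcal R:B_{2r}^\Z\to\ell^\infty$ be bounded by $\epsilon$ and $\epsilon$-Lipschitz for the supremum norm. Then the equation $a_t=f(a_{t-1})+\mathcal R(a)_t$ has exactly one solution with $\|a-\xi\|_\infty\le r$, and it satisfies $\|a-\xi\|_\infty\le K_1\epsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $r$ so small that $B_{2r}$ is attracted uniformly. Each point of a two-sided orbit in $B_{2r}$ belongs to $f^m(B_{2r})$ for all $m$. This proves (i).

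By uniform attraction, invariance, and continuity, there is $r'\le r$ with $f^t(B_{r'})\subset B_{r/2}$ for all $t\ge0$. Choose $m\ge1$ with $f^m(B_{r'})\subset B_{r'/2}$. For small $\epsilon$, a $2\epsilon$-pseudo-orbit starting in $B_{r'}$ stays within $r'/2$ of the true orbit for $m$ steps. It therefore remains in $B_r$ and returns to $B_{r'}$ at time $m$. Repeating this proves (ii).

For (iii), let $K_0\ge1$ bound the inverses in Definition~\ref{def:attractor}. We first show that $\|L_\xi^{-1}\|\le4K_0$. Fix a large integer $M$ and a small $\eta>0$. By compactness and (i), once $\epsilon$ is small there is, for each $j\in\Z$, an orbit $\xi^j\in\widehat\Lambda$ with $|Df(\xi_t)-Df(\xi^j_t)|\le\eta$ for $|t-jM|\le M+1$. Let $\omega_j$ be multiplication by $\cos(\pi(t-jM)/(2M))1\{|t-jM|\le M\}$, so that $\sum_j\omega_j^2=I$. Define, coordinatewise,
\[
Q=\sum_j\omega_jL_{\xi^j}^{-1}\omega_j,\qquad\text{so that}\qquad\|Q\|\le2K_0.
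\]
The operators $L_\xi\omega_j-\omega_jL_{\xi^j}$ and $\omega_jL_\xi-L_{\xi^j}\omega_j$ have norm $O(\eta+1/M)$, and their outputs are supported in $|t-jM|\le M+1$. Hence $L_\xi Q-I$ and $QL_\xi-I$ have norm $O(\eta+1/M)$. Making these norms at most $1/2$ proves the claim.

Write $a=\xi+v$. The equation becomes $v=L_\xi^{-1}w(v)$, where
\[
w(v)_t=f(\xi_{t-1}+v_{t-1})-Df(\xi_{t-1})v_{t-1}-\xi_t+\mathcal R(\xi+v)_t.
\]
We have $\|w(0)\|_\infty\le2\epsilon$. For small $r$ and $\epsilon$, the map $w$ is $1/(8K_0)$-Lipschitz on $\{\|v\|_\infty\le r\}$. The contraction principle gives (iii) with $K_1=16K_0$.
\end{proof}

\section{Remaining Proofs}

\subsection{Proof of Proposition~\ref{prop:stable}}

Every matrix has norm $2+o(1)$, so every $F_a$ has Lipschitz constant at most $(\rho+4\gamma\sqrt H)(1+4g\|\phi'\|_\infty)+o(1)$. This proves the first claim.

For a word $w\in[H]^k$, let $W_w$ be the corresponding product of the matrices $W^{O,h}W^{V,h}$. For each fixed $k$, with probability tending to one,
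\begin{equation}\label{eq:haagerup}
\Big\|\sum_wc_wW_w\Big\|_{\mathrm{op}}\le(2k+2)\Big(\sum_wc_w^2\Big)^{1/2}\qquad\text{for all }(c_w).
\end{equation}
By Fact~\ref{fact:strong} and a finite net of coefficients, it suffices to check this for circular elements with the constant $2k+1$. That is the free Haagerup inequality (see \cite{BianeSpeicher98}), whose proof here is short. Write the circular elements as $\ell(e_j)+\ell(e_j')^*$, with creation operators of orthonormal vectors on the full Fock space. Since $\ell(e'_i)^*\ell(e_j)=0$, the polynomial is a sum of $2k+1$ terms in which creation operators precede annihilation operators. Each term has norm at most $(\sum_wc_w^2)^{1/2}$.

Let $T_a$ be the linear map given by the attention term in Eq.~\eqref{eq:block}. Each block of $T_{a_1}\cdots T_{a_k}$ has the form $\gamma^k\sum_wc_wW_w$ with $|c_w|\le H^{-k/2}$. Expanding the product and using Eq.~\eqref{eq:haagerup} gives
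\[
\|(\rho+T_{a_1})\cdots(\rho+T_{a_m})\|\le s(2m+2)(\rho+\gamma)^m.
\]
If $\rho+\gamma<1$, fix $m$ for which this is at most $1/4$. Uniformly in the state, the Jacobian of $F_a$ is $(I+O(g))(\rho+T_a)$. For small $g$, all compositions of $m$ frozen blocks are thus $1/2$-Lipschitz. This implies the assumption.

Finally, let $g=0$ and take $A^{(h)}=I$ for all $h$. The linear part of the block acts on each token as $\rho+\gamma W$, where $W=H^{-1/2}\sum_hW^{O,h}W^{V,h}$. The variables $Z^{W^ku^1}$ are orthogonal and have equal norms. Fact~\ref{fact:master} gives
\[
\frac{|(\rho+\gamma W)^mu^1|^2}{|u^1|^2}\to\sum_{k=0}^m\binom mk^2\rho^{2(m-k)}\gamma^{2k}\ge\frac{(\rho+\gamma)^{2m}}{m+1}.
\]
The assumption therefore fails when $\rho+\gamma\ge1$.\qed

\subsection{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

Let $E_n$ be the event that the bounds in Assumption~\ref{as:stable} hold, that $|U|^2\le1+\operatorname{tr}\Sigma$, and that all matrices in Eq.~\eqref{eq:block} have norm at most $3$. Then $\Prob(E_n)\to1$, and $E_n$ does not involve the query and key matrices.

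\subsubsection{Reduction to the Attention Weights}

On $E_n$ we have $|\sX_{m+1}-\sX_m|\le K\theta^m\sup_a|F_a(U)-U|\le K\theta^m$. Hence $\sX_m$ converges uniformly to a continuous map $\sX$ with $|\sX|\le K$ and
\begin{equation}\label{eq:cocycle}
\sX(a_1,a_2,\dots)=F_{a_1}(\sX(a_2,a_3,\dots)).
\end{equation}
This gives the formula for the forward pass. It also shows that every forward orbit and every history $\bm b$ satisfy
\begin{equation}\label{eq:tracking}
|X_t-\sX(a_{t-1},\dots,a_0,\bm b)|\le K\theta^t|X_0-\sX(\bm b)|.
\end{equation}
Thus a fixed ball absorbs every bounded set. It follows that $F$ has a global attractor, which is the union of the bounded two-sided orbits.

For such an orbit, start Eq.~\eqref{eq:tracking} at a time tending to $-\infty$. We obtain $X_t=\sX(a_{t-1},a_{t-2},\dots)$, and hence Eq.~\eqref{eq:recursion}. Conversely, by Eq.~\eqref{eq:cocycle}, this formula turns any solution of Eq.~\eqref{eq:recursion} into a bounded orbit with attention weights $(a_t)$. Both maps are continuous. This proves (i).

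\subsubsection{Derivative Bounds}

Let $y^i_m(\ba)$ and $z^i_m(\ba)$ be the vectors computed inside the outermost block $F_{a_1}$ of $\sX_m(\ba)$. Set them to zero if $a_1=*$ or $m=0$. Put
\[
G_n^m=1_{E_n}\,p\circ\sX_m,\qquad\Delta_m=G_n^{m+1}-G_n^m.
\]
Let $v$ stand for any of $x^i,y^i,z^i$. The differences $v_{m+1}-v_m$ and $\Delta_m$ vanish unless $a_1,\dots,a_{m+1}\in\cA$, so we regard them as functions on $\cA^{m+1}$.

\begin{lemma}\label{lem:derivatives}
Let $\partial$ be a coordinate partial derivative of order $0$, $1$, or $2$ on $\cA^{m+1}$. For all $q\ge2$ and all points $\ba$,
\[
\big\|1_{E_n}|\partial(v_{m+1}-v_m)(\ba)|\big\|_{L^q}+\|\partial\Delta_m(\ba)\|_{L^q}\le K\big(q(m+1)\big)^K\theta^m,
\]
where $K$ does not depend on $n,m,q$, or $\ba$.
\end{lemma}
\begin{proof}
For $\tau\in[0,1]$, define
\[
V_0=U+\tau(F_{a_{m+1}}(U)-U),\qquad V_t=F_{a_{m+1-t}}(V_{t-1})\quad(1\le t\le m).
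\]
Then $V_m=\sX_m$ at $\tau=0$, and $V_m=\sX_{m+1}$ at $\tau=1$. Fix $(\tau,\ba)$ and consider the list formed by $\partial_\tau$ and the factors of $\partial$. For a sublist $J$, let $\partial_J$ be the corresponding derivative. Let $e(J)=1$ if $J$ contains $\partial_\tau$, and $e(J)=0$ otherwise.

The chain rule computes all the $\partial_JV_t$ in order of increasing $t$. It uses $\Win$ only through at most $8s(m+1)$ products $\Win\partial_Jy^i$. Lemma~\ref{lem:products} applies to these products and gives a variable $R$. We claim that on $E_n$,
\begin{equation}\label{eq:induction}
|\partial_JV_t|\le K\big((m+1)R\big)^K\theta^{e(J)t},
\end{equation}
and that the same bound holds for the vectors $y^i,z^i$ computed in step $t$.

We use induction on $|J|$. The empty list is covered by Assumption~\ref{as:stable} and the bound on $\sX_m$. For nonempty $J$, the chain rule gives
\[
\partial_Jz^i=\sum_{\{J_1,\dots,J_r\}}\phi^{(r)}(\Win y^i)\odot\Win\partial_{J_1}y^i\odot\dots\odot\Win\partial_{J_r}y^i,
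\]
where the sum runs over partitions of $J$. The vector $y^i$ is affine in the incoming state and affine in the attention weights, with bounded coefficients. Together with Lemma~\ref{lem:products}, this proves the claim at $t=0$. For $t\ge1$ it gives
\[
\partial_JV_t=DF_{a_{m+1-t}}(V_{t-1})\,\partial_JV_{t-1}+r_t,
\]
where $r_t$ involves only proper sublists of $J$. If $e(J)=1$, exactly one factor in each term of $r_t$ carries $\partial_\tau$. By the induction hypothesis and Lemma~\ref{lem:products}, $r_t$ satisfies a bound of the form \eqref{eq:induction}. A product of $j$ consecutive Jacobians has norm at most $K\theta^j$ by Assumption~\ref{as:stable}, and
\[
\sum_{t'=0}^t\theta^{t-t'}\theta^{e(J)t'}\le(m+1)\theta^{e(J)t}.
\]
This proves the claim for $V_t$, and then for $y^i$ and $z^i$.

Taking $L^q$ norms and integrating over $\tau$ bounds $\partial(v_{m+1}-v_m)$. For $m=0$ and $v\in\{y^i,z^i\}$, use the bound at $t=0$ directly.

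For deterministic vectors $w,w'$, conditioning on $W^{K,h}$ shows that
\[
\big\|n^{-1/2}(W^{Q,h}w)^\top W^{K,h}w'\big\|_{L^q}\le Kq|w||w'|.
\]
By the product rule, $\partial_\tau\partial\,p(V_m)$ is a sum of boundedly many such forms. Their arguments are derivatives of $V_m$, and exactly one argument carries $\partial_\tau$. These arguments and $E_n$ are independent of the query and key matrices. Equation~\eqref{eq:induction} and integration over $\tau$ now bound $\partial\Delta_m$.
\end{proof}

\begin{lemma}\label{lem:limitvariables}
For $v\in\{x^i,y^i,z^i\}$, the maps $\ba\mapsto Z^{v_m(\ba)}$ converge in $\cB(L^2)$ as $m\to\infty$. We denote the limit by $Z^{v(\ba)}$.
\end{lemma}
\begin{proof}
The first derivatives of $v_m$ are vectors of a \netsor\ program, because $(x,x')\mapsto\phi'(x)x'$ is pseudo-Lipschitz. So are the first-order Taylor remainder of $v_m$ between two points $\ba,\ba'$ and the differences of first derivatives at these points. By Lemma~\ref{lem:derivatives}, their norms on $E_n$ are $O(|\ba-\ba'|^2)$ and $O(|\ba-\ba'|)$ in $L^2$, uniformly in $n$. Fact~\ref{fact:master} and Fatou's lemma transfer these bounds to the limiting variables. Hence $Z^{v_m(\ba)}$ is $C^1$ as an $L^2$-valued map, with derivatives $Z^{\partial v_m(\ba)}$.

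In the same way, $Z^{v_{m+1}}-Z^{v_m}$ and its first derivatives are bounded by $K(m+1)^K\theta^m$. Its norm in $\cB(L^2)$ is therefore at most $K(m+1)^K(\theta/\vartheta)^m$, which is summable.
\end{proof}

\subsubsection{Weak Convergence of the Score Field}

Put $M=d(m+1)$ and $q=2M$, and let $b$ be the bound in Lemma~\ref{lem:derivatives}. Let $\psi$ be a component of $\Delta_m$ or of one of its first derivatives. Since $\cA^{m+1}\subset[0,1]^M$ is convex,
\[
\|\psi(\ba)\|_{L^q}\le b,\qquad\|\psi(\ba)-\psi(\ba')\|_{L^q}\le Mb|\ba-\ba'|.
\]
Choose one point of $\cA^{m+1}$ in each dyadic cube of side $2^{-j}$ that meets it. There are at most $2^{jM}$ points at level $j$, and each is within $2^{1-j}$ of the point of its parent cube. As $\psi$ is continuous,
\[
\E\sup|\psi|\le b+\sum_{j\ge1}2^{jM/q}\,Mb\,2^{1-j}\le KMb.
\]
Consequently $\E\|\Delta_m\|\le K(m+1)^K(\theta/\vartheta)^m$. Thus $G_n\in\cB$ almost surely, and
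\begin{equation}\label{eq:uniform}
\lim_{m\to\infty}\sup_n\E\|G_n-G_n^m\|=0.
\end{equation}

For fixed $m$, the same increment bounds and the Kolmogorov--Chentsov criterion show that $(G_n^m)_n$ is tight in the $C^1$ norm, and hence in $\cB$. Given everything except the query matrices, the field $p\circ\sX_m$ is centered Gaussian with covariance
\[
\beta^2\delta_{hh'}\big\langle x^i_m(\ba),x^{i'}_m(\ba')\big\rangle
\big\langle W^{K,h}(x^j_m-x^i_m)(\ba),\,W^{K,h}(x^{j'}_m-x^{i'}_m)(\ba')\big\rangle.
\]
By Fact~\ref{fact:master}, this converges to the expression in Definition~\ref{def:field} with $Z^{x^i_m}$ in place of $Z^i$. So $G^m_n$ converges in distribution in $\cB$ to the Gaussian field $G^m$ with that covariance.

By Eq.~\eqref{eq:uniform}, the sequence $(G_n)$ is tight, and each of its limit laws is the limit of the laws of $G^m$ as $m\to\infty$. By Lemma~\ref{lem:limitvariables}, this limit has the finite-dimensional distributions of $G$. Evaluations generate the Borel $\sigma$-algebra of $\cB$, so (ii) follows.

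For (iii), run the network on two independent inputs with the same weights, and call the two fields $G_n,G_n'$. The preceding argument shows that they converge jointly to a Gaussian pair. All limiting cross-covariances of the two computations vanish, by induction along the program. Indeed, the inputs are independent, and matrix multiplication preserves inner products. Uncorrelated Gaussian preactivations are independent, and their images under the odd function $\phi$ are centered, hence orthogonal. The two limiting fields are therefore independent, and
\[
\E\big[\E[\chi(G_n)\mid\text{weights}]^2\big]=\E[\chi(G_n)\chi(G_n')]\to(\E\chi(G))^2.
\]
Together with (ii), this proves (iii).\qed

\subsection{The Support of the Limiting Field}\label{app:support}

Let $e_1,\dots,e_s$ be the dual basis of $Z^{u^1},\dots,Z^{u^s}$ in their linear span. By Eq.~\eqref{eq:block}, $x^i_m-u^i$ is a linear combination of outputs of matrix multiplications. Hence
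\begin{equation}\label{eq:dual}
\E[e_jZ^i(\ba)]=\delta_{ij}.
\end{equation}
In each head, the covariance of $G$ is the Gram kernel of the features $\beta Z^i\otimes(Z^j-Z^i)$. Pairing them with $\xi\otimes e_l$ shows that, for all $\xi\in L^2$, $l\in[s]$, and $h_0\in[H]$, the RKHS contains the function with components
\begin{equation}\label{eq:rkhs}
\Psi^{(h)}_{ij}(\ba)=\delta_{hh_0}\,\E[\xi Z^i(\ba)]\,(\delta_{jl}-\delta_{il}).
\end{equation}
Taking $\xi=e_{i_0}$ and $l\in I_{i_0}\setminus\{i_0\}$ shows that the RKHS contains all constant functions.

\begin{proposition}\label{prop:support}
Suppose $g>0$ and $\phi$ is not a polynomial. Let $\psi:\R^d\to\R^d$ be a $C^1$ map that depends only on the coordinates with $i=s$ and whose components with $i<s$ vanish. Define $\Psi(\ba)=\psi(a_1)$ if $a_1\ne*$, and $\Psi(\ba)=0$ otherwise. Then $\Psi$ belongs to the support of $G$.
\end{proposition}
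\begin{proof}
Let $\iota(\ba)=1\{a_1\ne*\}$. Let $\cB_0$ consist of the functions in $\cB(\R^s)$ that vanish where $\iota=0$. Under componentwise multiplication, it is a Banach algebra with unit $\iota\bm1$. For $v\in\{x,y,z\}$ and $\xi\in L^2$, define the readout
\[
\ell_v(\xi)(\ba)=\big(\E[\xi Z^{v^i(\ba)}]\big)_{i\in[s]}.
\]
It belongs to $\cB(\R^s)$ by Lemma~\ref{lem:limitvariables}. Let $\mathcal L_v$ be the closure of the space of these readouts. Let $\mathcal P\subset\cB_0$ be the closed algebra generated by $\mathcal L_y$. The readouts $\ell_y(e_j)$ show that $\mathcal L_y$ contains $\iota c$ for every $c\in\R^s$.

For each matrix $W$, the map $Z^v\mapsto Z^{Wv}$ extends to a linear isometry $\sW$ on the closed span of its arguments. The ranges of these isometries are Gaussian spaces. They are orthogonal to each other and to the $Z^{u^i}$.

\emph{Step 1: $\mathcal P\subset\mathcal L_z$.}
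The map $Y\mapsto\E\phi(Y)$ is continuous from $\cB(L^2)$ to $\cB(\R)$. This follows from $\partial_k\E\phi(Y)=\E[\phi'(Y)\partial_kY]$ and the boundedness of $\phi'$ and $\phi''$.

Let $\mathcal H$ be the closed span of the variables $Z^{y^i_m(\ba)}$, which is separable, and fix $\xi\in\mathcal H$. Choose an orthonormal basis $(b_k)$ of $\mathcal H$ with $\xi$ proportional to $b_1$. Let $Q_M$ be the projection onto the orthogonal complement of $b_1,\dots,b_M$. The vector $(\sW^{\mathrm{in}}b_k)_{k\le M}$ is standard Gaussian and independent of $\sW^{\mathrm{in}}Q_M\mathcal H$. Let $\kappa$ be a bounded, compactly supported probability density on $\R^M$. As a test variable, use the ratio of $\kappa$ to the Gaussian density, evaluated at this vector. It shows that $\mathcal L_z$ contains the function with components
\[
\iota(\ba)\int\E\,\phi\Big(\sum_{k\le M}w_k\E[b_kZ^{y^i(\ba)}]+\sW^{\mathrm{in}}Q_MZ^{y^i(\ba)}\Big)\kappa(w)\,dw.
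\]
Let $\kappa$ concentrate at the coordinate vector of $\xi$, and then let $M$ increase. We have $Q_MY\to0$ for every $Y\in\cB(\mathcal H)$. Indeed, this holds by compactness for $C^1$ functions of finitely many entries, and these are dense. By the continuity just noted, $\iota\,\phi(\ell_y(\xi))\in\mathcal L_z$.

The readouts $\ell_y(\xi)$ form a linear space that contains $\iota\bm1$. By Fact~\ref{fact:ridge}, every polynomial in finitely many of them belongs to $\mathcal L_z$. Taking closures proves the step.

\emph{Step 2: $\mathcal P\subset\mathcal L_x$.}
Define $(S\Phi)(\ba)=\iota(\ba)\Phi(a_2,a_3,\dots)$. Then $\|S\|\le1/\vartheta$ and $\rho<\vartheta$, so $T=(I-\rho S)^{-1}$ is bounded. Passing to the limit in Eq.~\eqref{eq:block} gives
\begin{equation}\label{eq:unrolled}
\begin{aligned}
Z^{x^i}-Z^{u^i}&=T\Big[\frac{\gamma}{\sqrt H}\sum_{h,j}A^{(h)}_{ij}(a_1)\,\sW^{O,h}\sW^{V,h}SZ^{x^j}+g\,\sW^{\mathrm{out}}Z^{z^i}\Big],\\
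Z^{y^i}&=\iota Z^{x^i}-g\,\sW^{\mathrm{out}}Z^{z^i},
\end{aligned}
\end{equation}
where we set $A^{(h)}(*)=0$. For $\xi$ in the closed span of the variables $Z^{z^i(\ba)}$, pair these identities with $\xi'=g^{-1}\sW^{\mathrm{out}}\xi$. We get
\[
\ell_x(\xi')=T\ell_z(\xi),\qquad\ell_y(\xi')=(T-I)\ell_z(\xi).
\]
Hence $T\mathcal L_z\subset\mathcal L_x$ and $(T-I)\mathcal L_z\subset\mathcal L_y\subset\mathcal P$. By Step~1, it follows that $T\mathcal P\subset\mathcal L_x$ and $T\mathcal P\subset\mathcal P$.

The spectrum of $T$ lies in $\{1/(1-w):|w|\le\rho/\vartheta\}$, a compact subset of the open right half-plane. For large $c$, the spectral radius of $I-T/c$ is therefore less than one, and
\[
T^{-1}=c^{-1}\sum_{k\ge0}(I-T/c)^k.
\]
Thus $T^{-1}$ also preserves $\mathcal P$, and $\mathcal P=T\mathcal P\subset\mathcal L_x$.

\emph{Step 3: reading the attention weights.}
Pair Eq.~\eqref{eq:unrolled} with $\sW^{O,h}\sW^{V,h}e_j$ and use Eq.~\eqref{eq:dual}. This shows that $T[(A^{(h)}_{ij}(a_1))_{i\in[s]}]\in\mathcal L_y$. Applying $T^{-1}$ gives $(A^{(h)}_{ij}(a_1))_{i\in[s]}\in\mathcal P$. Now multiply by $\iota\cdot(0,\dots,0,1)$, form polynomials, and approximate in $C^1$. We find that $\iota\cdot(0,\dots,0,\psi^{(h_0)}_{sl}(a_1))$ lies in $\mathcal P\subset\mathcal L_x$ for all $h_0$ and all $l<s$.

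By Eq.~\eqref{eq:rkhs}, the function whose only nonzero component is $\Psi^{(h_0)}_{sl}$ lies in the closure of the RKHS. Sum over $h_0$ and $l$, and apply Fact~\ref{fact:gaussian}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:attractors}}\label{app:attractors}

In each case we find an open set $\mathcal O\subset\cB$ that meets the support of $G$, such that the desired event contains $E_n\cap\{G_n\in\mathcal O\}$. This suffices, because Theorem~\ref{thm:limit} and the Portmanteau lemma give
\[
\liminf_{n\to\infty}\Prob(E_n\cap\{G_n\in\mathcal O\})\ge\Prob(G\in\mathcal O)>0.
\]

For (i), let $\mathcal O$ be the open unit ball. If $G_n\in\mathcal O$, the right-hand side of Eq.~\eqref{eq:recursion} is a contraction of $\cA^\Z$ in the supremum norm. The equation has exactly one solution, which is constant by shift invariance. Theorem~\ref{thm:limit}(i) gives the claim.

For (ii), let $\Lambda$ be a hyperbolic attractor of $f$. We first modify $f$, without changing the dynamics on $\Lambda$ or its hyperbolicity. Identify $\R^\nu$ with $\nu$ of the $H(s-1)$ coordinates of the last token. Extend $f$ to $\R^d$ by making its other components constant. After a translation and a dilation, we may assume that $\sigma(0)\in\Lambda$ and that $\Lambda$ lies in a small ball inside $\cA$. Finally, modify the $\nu$ nonconstant components away from $\Lambda$ so that $f$ takes values in a compact subset of the interior of $\cA$.

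The map $\psi=\sigma^{-1}\circ f$ now satisfies the hypotheses of Proposition~\ref{prop:support}. Choose $r$ and $\epsilon$ as in Lemma~\ref{lem:shadow}, with $B_{2r}\subset\cA$ and $2K_1\epsilon\le r$. Composition with $\sigma$ is continuous on $\cB$. Hence
\[
\mathcal O=\{\Phi\in\cB:\|\sigma\circ\Phi-\sigma\circ\Psi\|<\epsilon\}
\]
is open, and it meets the support of $G$. We work on $E_n\cap\{G_n\in\mathcal O\}$. Equation~\eqref{eq:recursion} then reads $a_t=f(a_{t-1})+\mathcal R(a)_t$, with $\mathcal R$ as in Lemma~\ref{lem:shadow}(iii).

\emph{The invariant set.}
Let $\Omega$ be the compact set of solutions of Eq.~\eqref{eq:recursion} in $B_r^\Z$. Lemma~\ref{lem:shadow}(iii) assigns to each $\xi\in\widehat\Lambda$ a solution $\pi(\xi)\in\Omega$ within distance $K_1\epsilon$.

Every $a\in\Omega$ is an $\epsilon$-pseudo-orbit. By the same lemma with $\mathcal R=0$, there is exactly one orbit $\xi$ of $f$ within distance $r$ of $a$, and $\xi\in\widehat\Lambda$ by part (i). The two uniqueness statements show that $\pi$ is a bijection that commutes with the shift. They also show that its graph is closed in the product topology, since $G_n$ is continuous. By compactness, $\pi$ is a homeomorphism.

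Put $\Lambda_n=\{\sX(a_{-1},a_{-2},\dots):a\in\Omega\}$. This set is compact and $F(\Lambda_n)=\Lambda_n$. The attention weights at each of its points lie in $B_r$. By Theorem~\ref{thm:limit}(i), its orbit space therefore corresponds exactly to $\Omega$, and so to $\widehat\Lambda$.

\emph{Attraction.}
Let $X_0$ be close to a point $\sX(\bm b)\in\Lambda_n$, where $\bm b$ is the past of an element of $\Omega$. The width is fixed here, so $p$ is Lipschitz on bounded sets. By Eq.~\eqref{eq:tracking}, if $X_0$ lies in a small enough neighborhood of $\Lambda_n$, then $(b_1,a_0,a_1,\dots)$ is a $2\epsilon$-pseudo-orbit of $f$. Since $b_1\in B_{K_1\epsilon}$, Lemma~\ref{lem:shadow}(ii) gives $a_t\in B_r$ for all $t\ge0$.

The same conclusion holds for the forward pass. Indeed, Theorem~\ref{thm:limit}(i) and the definition of $\mathcal O$ give $|a_0-\sigma(0)|\le\epsilon$ and $|a_t-f(a_{t-1})|\le\epsilon$ for $t\ge1$.

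All of these orbits are uniformly bounded. Take any sequence of points on them at times tending to infinity. By a diagonal argument, each limit point lies on a bounded two-sided orbit whose attention weights stay in $B_r$. Such an orbit lies in $\Lambda_n$. Hence $\Lambda_n$ attracts a neighborhood uniformly, and it attracts the forward pass.\qed

\subsection{Proof of Corollary~\ref{cor:typical}}

Let $\mathcal O$ be the open set from Appendix~\ref{app:attractors}, and put $c=\Prob(G\in\mathcal O)/2$. Given the weights, let $\mathcal U$ be the set of inputs for which $E_n$ holds and $G_n\in\mathcal O$. Approximate the indicator of $\mathcal O$ from below by bounded continuous functions. Theorem~\ref{thm:limit}(iii) then shows that $\mathcal U$ has measure at least $c$, with probability tending to one. This proves (i).

The Euclidean distance from $U$ to $\mathcal U$ in $\R^{ns}$ is a $\|\Sigma\|_{\mathrm{op}}^{1/2}$-Lipschitz function of a standard Gaussian vector. It vanishes with probability at least $c$. By Gaussian concentration, it is at most some $r=r(c,\delta,\Sigma)$ with probability at least $1-\delta$. Dividing by $\sqrt n$, and enlarging $r$, gives (ii).\qed

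\subsection{Proof of Corollary~\ref{cor:equilibria}}

For every $\Psi\in\cB$, the map $\overline\Psi$ is bounded and $C^1$. By Sard's theorem, almost every $c\in\R^d$ is a regular value of $p\mapsto p-\overline\Psi(p)$. By Fubini's theorem, there is thus a constant $c$ for which $0$ is almost surely a regular value of $p\mapsto p-\overline G(p)-c$. Constants belong to the RKHS, so by Fact~\ref{fact:gaussian} the same holds with $c=0$. The solutions of $p=\overline G(p)$ are therefore nondegenerate and finite in number. Their number is odd, since a bounded perturbation of the identity has degree one.

Use the Skorokhod representation to couple the networks so that, almost surely, $G_n\to G$ in $\cB$ and $E_n$ holds eventually. Then $\overline{G_n}\to\overline G$ uniformly with first derivatives. By the inverse function theorem, $p=\overline{G_n}(p)$ eventually has exactly $N$ solutions, and they converge to $p_1,\dots,p_N$. By Theorem~\ref{thm:limit}(i), these solutions are in bijection with the fixed points of $F$.

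At a fixed point $X$ with scores $p$, write $DF(X)=J+BC$, where
\[
J=D_XF_a(X),\qquad B=D_aF_a(X)\,D\sigma(p),\qquad C=Dp(X),\qquad a=\sigma(p).
\]
Assumption~\ref{as:stable} gives $\|J^m\|\le K\theta^m$. Equation~\eqref{eq:cocycle} gives $\partial_kG_n(\ba(p))D\sigma(p)=CJ^{k-1}B$. For $|\zeta|>\vartheta$, it follows that
\[
\frac{\det(\zeta-J-BC)}{\det(\zeta-J)}=\det\big(I-C(\zeta-J)^{-1}B\big)=\mathcal D_{G_n,p}(\zeta).
\]
Along the $l$-th fixed point, the right-hand side converges to $\mathcal D_{G,p_l}$ uniformly on $\{|\zeta|>\vartheta\}$. The limit tends to $1$ at infinity. Hurwitz's theorem completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:exact}}

Here $d=1$, and $a\in[0,1]$ is the weight that token $2$ gives to token $1$. Write $G=\beta\widetilde G$ and $\Gamma(a)=\widetilde G(a,a,\dots)$. The argument with Sard's theorem above shows that, almost surely, $\Gamma$ has only simple zeros and $\Gamma(0)\Gamma(1)\ne0$. Fix such a realization. As $\beta\to\infty$, the weights $\sigma(p)$ at solutions of $p=\beta\Gamma(\sigma(p))$ can accumulate only at $0$, at $1$, or at a zero of $\Gamma$.

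A solution with weight near $1$ requires $\Gamma(1)>0$. In that case there is exactly one for large $\beta$, because the right-hand side is a contraction of $[\beta\Gamma(1)/2,\infty)$. At this solution $\beta\sigma'(p)\to0$, so $\mathcal D_{G,p}$ has no zeros. Likewise, there is exactly one solution with weight near $0$ if $\Gamma(0)<0$, and none otherwise, and it has the same property.

Now consider solutions whose weights approach a zero of $\Gamma$. The functions
\[
w\mapsto\sigma'(p)\sum_{k\ge1}w^k\partial_k\widetilde G(\ba(p))
\]
converge to a holomorphic function that vanishes at $w=0$. The limit is nonzero at $w=1$, because the zero of $\Gamma$ is simple. By Hurwitz's theorem, for large $\beta$ these functions take the value $1/\beta$ at some $w$ with $0<|w|<1/2$. Hence $\mathcal D_{G,p}$ has a zero of modulus greater than $2$.

By Corollary~\ref{cor:equilibria}, as first $n\to\infty$ and then $\beta\to\infty$, the law of $N_n^{\mathrm{st}}$ therefore approaches that of $1\{\Gamma(1)>0\}+1\{\Gamma(0)<0\}$.

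It remains to compute the correlation of $\Gamma(0)$ and $\Gamma(1)$. Put $c=1/(1-\gamma^2)$. By Example~\ref{ex:attention}, the limiting variables for the two constant histories are
\[
Z^1=\sum_{k\ge0}\gamma^kZ^{W^ku^1},\qquad Z^2(0)=\sum_{k\ge0}\gamma^kZ^{W^ku^2},\qquad Z^2(1)=Z^{u^2}+Z^1-Z^{u^1}.
\]
The variables $Z^2(0)$ and $Z^2(1)$ have squared norm $c$ and inner product $1$. The variables $Z^1-Z^2(0)$ and $Z^1-Z^2(1)$ have squared norms $2c$ and $2$, and inner product $2$. By Definition~\ref{def:field}, the correlation is $c^{-1}c^{-1/2}=(1-\gamma^2)^{3/2}$. For a centered Gaussian pair with correlation $\varrho$, each of the two patterns of opposite signs has probability $\arccos(\varrho)/(2\pi)$.\qed

\end{document}
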